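# Optimal Rates of Spectral–Entrywise Methods for the Graphical Lasso and Related Matrix Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benfenati, Chouzenoux and Pesquet minimize the sum of a spectral function, a linear term and a penalty such as $\mu_1\|\cdot\|_1$ over symmetric $n\times n$ matrices. Their Douglas–Rachford iteration alternates an eigendecomposition with a thresholding. We determine how much any method of this kind can gain in the worst case. In one round, a method may perform arbitrarily many basis-independent operations, followed by arbitrarily many entrywise operations that treat equal entries alike. Coordinate descent is not covered.

For the graphical lasso, when the spectrum of the solution lies in a known interval $[a,\kappa a]$, the optimal reduction factor of a primal–dual error after $k$ rounds is exactly $\big((\kappa-1)/(\kappa+1)\big)^k$. Douglas–Rachford with maximal relaxation attains it, once the logarithm is extended quadratically outside the interval. We find the exact factor for every separable convex spectral function with continuous, positive and nonconstant curvature on the interval. For the sparse low-rank covariance model, the optimal Frobenius error has order $\mu_1n/k$. Dual acceleration attains this order, but Douglas–Rachford with fixed parameters does not. Worst cases range over all dimensions, and the hard instances have dimension of order $k^2$ or more.

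## 1 Introduction

Many estimators of covariance and precision matrices solve a problem of the form

$$\underset{C\in\mathcal S_n}{\text{minimize}}\quad \Phi(C)-\operatorname{trace}(TC)+\mu_1\|C\|_1,\qquad \Phi(C)=\sum_{i=1}^n\varphi(d_i).\tag{1}$$

Here $d_1,\dots,d_n$ are the eigenvalues of $C$, the function $\varphi$ is convex, $T$ is symmetric, and $\mu_1>0$. If $S$ is a sample covariance matrix, the choice $\varphi=-\log$, $T=-S$ gives the graphical lasso [10]. A quadratic term combined with a nuclear norm gives the sparse low-rank estimator of [17].

Benfenati, Chouzenoux and Pesquet [4] treat these problems in a common framework. They tabulate spectral proximity operators and insert them into a Douglas–Rachford (DR) algorithm, which also solves the inner problems of their majorization–minimization (MM) scheme for noisy data. They prove convergence without a rate. Since every iteration costs an eigendecomposition, one would like to know how many iterations could be saved by other spectral operators, other thresholding rules, momentum, or learned updates.

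Existing bounds leave this question open. Giselsson and Boyd [11] found the tight rate of DR when one function is smooth and strongly convex. Tight rates for a larger family of splittings appear in [7]. These results concern specified algorithms. Lower bounds for general algorithms use a chain of coupled variables [15], whose links Arjevani and Shamir [1] and Woodworth and Srebro [18] distribute among several functions. Those functions are designed to be hard. In (1), by contrast, both nonlinear terms are prescribed and fully known, and the difficulty must be placed in the matrix $T$.

The goal of this paper is to embed such a chain in (1), in a way that no spectral or entrywise operation can shorten. For the methods defined in Section 2, this has three consequences.

- When $\varphi$ is smooth with positive, nonconstant curvature on a known interval containing the spectrum of the solution, the rate of [11] is exactly optimal (Theorem 2).
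- If the graphical lasso solution has spectrum in $[1,\kappa]$, accuracy $\varepsilon$ in spectral norm can require $\frac{\kappa-1}{2}\log\frac1{13\varepsilon}-2$ rounds, in dimension quadratic in this number (Theorem 3).
- For the covariance model of [4], the optimal error after $k$ rounds lies between $\mu_1n/(21(k+1))$ and $2\mu_1n/k$ whenever $n\ge1728(k+1)^2$ is a power of two (Theorem 4).

The upper bounds are adaptations of [11] and [2, 3]. The contribution lies in the lower bounds.

Besides the chain idea, we use an idea from algebraic graph theory. Closing a set of matrices alternately under ordinary and entrywise products is the walk refinement of Lichter, Ponomarenko and Schweitzer [14], a variant of the Weisfeiler–Leman algorithm. They show that it can need order $n$ steps to stabilize, using parity constructions that originate in [8]. Qian and Morris [16] relate Weisfeiler–Leman refinement to the expressive power needed for semidefinite programming. What we need is quantitative: the last matrices to be reached must carry a precisely controlled share of the minimizer of (1).

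Section 2 defines the class of methods, and Section 3 constructs the hard instances. Section 4 treats smooth spectral functions, including the graphical lasso. Section 5 treats the covariance model.

*Notation:* $\mathcal S_n$ is the space of real symmetric $n\times n$ matrices, with the trace inner product. The Frobenius, spectral and entrywise $\ell_1$ norms are $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm S}$ and $\|\cdot\|_1$, and $g_1=\mu_1\|\cdot\|_1$. We write $I$ for the identity, $J$ for the all-ones matrix, and $\circ$ for the entrywise product. The soft threshold $\operatorname{soft}_\mu$ and the function $\operatorname{sign}$, with $\operatorname{sign}0=0$, act on entries. All other scalar functions act on eigenvalues.

Throughout, $\varphi:\mathbb R\to\,]-\infty,+\infty]$ is proper, lower semicontinuous and convex. Then so is $\Phi$. Moreover, $D\in\partial\Phi(C)$ whenever $C$ and $D$ have a common orthonormal eigenbasis whose eigenvalue pairs lie in the graph of $\partial\varphi$ [13]. We call $(\widehat C,\widehat V)$ a *solution pair* if

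$$\widehat V\in\partial g_1(\widehat C),\qquad T-\widehat V\in\partial\Phi(\widehat C).$$

In that case $\widehat C$ solves (1).

## 2 Spectral–Entrywise Methods

We describe a method by the matrices that it can produce.

**Definition 1.** Let $\mathcal M$ be a set of real $n\times n$ matrices.

- $\operatorname{Sp}(\mathcal M)$ is the set of matrices that commute with every orthogonal matrix commuting with all of $\mathcal M$.
- $\operatorname{En}(\mathcal M)$ is the set of matrices $X$ such that $X_{ij}=X_{i'j'}$ whenever $M_{ij}=M_{i'j'}$ for all $M\in\mathcal M$.

Given $T$ and a starting matrix $C^{(0)}\in\mathcal S_n$, put

$$\mathcal K_0=\operatorname{En}(\{I,T,C^{(0)}\}),\qquad \mathcal K_{k+1}=\operatorname{En}(\operatorname{Sp}(\mathcal K_k)).$$

A method is *spectral–entrywise* if its outputs after $k$ rounds belong to $\mathcal K_k$. The starting dual matrix is $V^{(0)}=\mu_1\operatorname{sign}(C^{(0)})\in\mathcal K_0$.

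Both $\operatorname{Sp}(\mathcal M)$ and $\operatorname{En}(\mathcal M)$ are linear spaces that contain $\mathcal M$ and increase with it. In particular, the *cold start* $C^{(0)}=0$ gives the smallest spaces $\mathcal K_k$.

The space $\operatorname{Sp}(\mathcal M)$ is closed under every operation that commutes with orthogonal changes of basis. This includes products, inverses, matrix functions, and all single-valued Euclidean or Bregman proximity operators built from spectral functions. The space $\operatorname{En}(\mathcal M)$ is closed under every entrywise function of several matrices. There is no limit on memory or on the number of operations in a round. The functions and step sizes may even be chosen with knowledge of the solution.

For Problem (1), Algorithm 1 of [4] with step $\gamma>0$ and constant relaxation $\eta\in\,]0,2]$ reads

$$\begin{aligned}
Y^{(k+1)}&=\operatorname{prox}_{\gamma\Phi}(X^{(k)}+\gamma T),\\
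C^{(k+1)}&=\operatorname{soft}_{\gamma\mu_1}(2Y^{(k+1)}-X^{(k)}),\\
X^{(k+1)}&=X^{(k)}+\eta\,(C^{(k+1)}-Y^{(k+1)}).
\end{aligned}\tag{2}$$

We start it at $X^{(0)}=C^{(0)}-\gamma V^{(0)}$ and record the dual iterates

$$V^{(k+1)}=\gamma^{-1}(2Y^{(k+1)}-X^{(k)}-C^{(k+1)})\in\partial g_1(C^{(k+1)}).$$

Each iteration is one round. The same holds for ADMM for the graphical lasso [6], proximal gradient methods [12], and their inertial versions. For Newton-type methods, each conjugate gradient step consisting of matrix products followed by an active-set mask is one round.

*Remark 1.* Methods that order the coordinates or draw random matrices fall outside Definition 1. An example is the block coordinate algorithm of [10]. Some restriction is necessary when operations are otherwise unlimited: if $\mathcal M$ contains $J$ and a diagonal matrix with distinct diagonal entries, then $\operatorname{Sp}(\mathcal M)$ contains every matrix.

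## 3 Construction of Hard Instances

We call $(u,v)$ a *half-chord* of a set $\Lambda\subset\mathbb R^2$, with *midpoint* $(\lambda,\xi)$, if both points $(\lambda,\xi)\pm(u,v)$ lie in $\Lambda$. The following result reduces our lower bounds to a choice of two scalar sequences.

**Theorem 1.** *Let $\Lambda$ be a subset of the graph of $\partial\varphi$ whose projection on the first axis is an interval. Let $m\ge2$, and let $n\ge192m^2$ be a power of two. Let $p$ be the power of two in $[4m,8m[$, and put $q=n/p$. Suppose that $z_0,\dots,z_m>0$ and $w_0,\dots,w_m\in[-\mu_1q/2,\mu_1q/2]$ are such that*

$$(z_{j-1}+z_j,\;w_{j-1}-w_j)\quad\text{and}\quad(z_{j-1}-z_j,\;w_{j-1}+w_j)\tag{3}$$

*are half-chords of $\Lambda$ for $1\le j\le m$. Then there exist $T,C^{(0)}\in\mathcal S_n$ and a solution pair $(\widehat C,\widehat V)$ with the following properties.*

*(i) The matrices $\widehat C$ and $T-\widehat V$ have a common orthonormal eigenbasis with eigenvalue pairs in $\Lambda$, and $\|\widehat V\|_{\rm S}\le4\mu_1q$.*

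*(ii) For every $k\ge0$ and all $C,V\in\mathcal K_k$,*

$$\|C-\widehat C\|_{\rm F}^2\ge2p\sum_{k<j<m-k}z_j^2,\qquad \|V-\widehat V\|_{\rm F}^2\ge2p\sum_{k<j<m-k}w_j^2.$$

*Both are equalities for $k=0$ and $(C,V)=(C^{(0)},V^{(0)})$.*

*(iii) If $m\ge2k+2$, then $\|C-\widehat C\|_{\rm S}\ge z_{k+1}$ for every $C\in\mathcal K_k$.*

The proof relies on three lemmas. They produce a chain of matrices that a method can enter from either end, advancing by at most one position per round.

### 3.1 Walsh Tiles

Let $G$ and $H$ be coordinate spaces over $\mathbb F_2$ with $p$ and $q$ elements. Note that $q\ge24m$. We index rows and columns by $G\times H$ and put $\chi_\omega(h)=(-1)^{\omega\cdot h}$. The *tile* with *shift* $x\in G$ and *frequency* $\omega\in H$ is the symmetric matrix

$$B(x,\omega)_{(g,h),(g',h')}=\begin{cases}\chi_\omega(h+h')/q&\text{if }g+g'=x,\\0&\text{otherwise.}\end{cases}$$

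It is the Kronecker product of a translation of $G$ with the rank-one projector onto $\chi_\omega$. Therefore

$$\begin{aligned}
B(x,\omega)B(x',\omega')&=\delta_{\omega\omega'}\,B(x+x',\omega),& I&=\sum_\omega B(0,\omega),\\
B(x,\omega)\circ B(x',\omega')&=q^{-1}\delta_{xx'}\,B(x,\omega+\omega'),& J&=q\sum_xB(x,0).
\end{aligned}\tag{4}$$

Distinct tiles are orthogonal. Every tile has spectral norm $1$, nuclear norm $p$, squared Frobenius norm $p$, and $\ell_1$ norm $pq$. For $\Gamma\subset G\times H$, let $\langle\Gamma\rangle$ be the span of the corresponding tiles.

**Lemma 1.** *(i) If $\{x:(x,\omega)\in\Gamma\}$ is a subgroup for every $\omega$, then $\operatorname{Sp}(\langle\Gamma\rangle)=\langle\Gamma\rangle$.*

*(ii) If $\{\omega:(x,\omega)\in\Gamma\}$ is a subgroup for every $x$, then $\operatorname{En}(\langle\Gamma\rangle)=\langle\Gamma\rangle$.*

*Proof.* A subspace of $\mathbb R^N$ that contains the constants and is closed under pointwise products consists of all vectors that are constant on the classes of some partition. This follows from Lagrange interpolation. Together with the second line of (4), it proves (ii).

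In case (i), the first line of (4) shows that $\langle\Gamma\rangle$ is a commutative algebra of symmetric matrices containing $I$. After simultaneous diagonalization, the same fact shows that it consists of all matrices acting as scalars on the members of an orthogonal decomposition $\mathbb R^n=\bigoplus_iU_i$.

For a unit vector $v\in U_i$, the reflection $I-2vv^\top$ commutes with $\langle\Gamma\rangle$. Every $X\in\operatorname{Sp}(\langle\Gamma\rangle)$ commutes with this reflection, and hence has $v$ as an eigenvector. Thus $X$ acts as a scalar on each $U_i$. ∎

The two kinds of operations are therefore controlled by horizontal and vertical sums in $G\times H$. These sums also appear in additive combinatorics [5].

### 3.2 A Slowly Opening Chain

**Lemma 2.** *There exist $x_0,\dots,x_m\in G$ and $\omega_1,\dots,\omega_m,\theta_1,\dots,\theta_{m-1}\in H$ with the following properties.*

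*(i) The $2m+1$ elements $x_j$ and $x_{j-1}+x_j$ are nonzero and distinct.*

*(ii) For $0<j<m$, the space $W_j=\operatorname{span}(\omega_j,\omega_{j+1},\theta_j)$ has dimension three.*

*(iii) Put $W_0=\{0,\omega_1\}$ and $W_m=\{0,\omega_m\}$. Among $W_0,\dots,W_m$, only $W_{j-1}$ and $W_j$ contain $\omega_j$. Every other nonzero element of $H$ lies in at most one of these spaces.*

*Proof.* Choose $x_0\ne0$. At step $j\ge1$, let $F$ consist of $0$ and the $2j-1$ elements already listed in (i). Choose $x_j$ outside $F+\{0,x_{j-1}\}$, which has at most $4j-2<p$ elements.

Next choose $\omega_1\ne0$. At step $j\in\{1,\dots,m-1\}$, the set $F=W_0\cup\dots\cup W_{j-1}$ has $6j-4$ elements. Since $4|F|<q$, we can choose successively

$$\omega_{j+1}\notin F+\{0,\omega_j\},\qquad\theta_j\notin F+\operatorname{span}(\omega_j,\omega_{j+1}).$$

Then $\dim W_j=3$ and $W_j\cap F=\{0,\omega_j\}$, which gives (ii) and (iii). ∎

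For $0<j<m$, put $\theta_j'=\theta_j+\omega_j+\omega_{j+1}$ and $W_j'=\operatorname{span}(\theta_j,\theta_j')$. This subgroup of $W_j$ contains neither $\omega_j$ nor $\omega_{j+1}$. The chain consists of the tiles

$$L_j=B(x_j,\omega_j)\quad(1\le j\le m),\qquad R_j=B(x_j,\omega_{j+1})\quad(0\le j<m).$$

Thus $L_j$ and $R_j$ share a shift, whereas $R_{j-1}$ and $L_j$ share a frequency.

Call $j\in\{0,\dots,m\}$ *open at stage $k$* if $\min(j,m-j)\le k$. Define $\Gamma_k\subset G\times H$ by Table 1, and put $\mathcal A_k=\langle\Gamma_k\rangle$.

**Table 1.** The set $\Gamma_k$.

| Shift | Frequencies |
|---|---|
| $0$ | $H$ |
| $x_{j-1}+x_j$ | $\{0,\omega_j\}$ |
| $x_j$, with $j$ open at stage $k$ | $W_j$ |
| $x_j$, with $j$ not open at stage $k$ | $W_j'$ |
| any other shift | $\{0\}$ |

**Lemma 3.** *We have $\operatorname{En}(\mathcal A_k)=\mathcal A_k$ and $\operatorname{Sp}(\mathcal A_k)\subset\mathcal A_{k+1}$. Consequently, if $T,C^{(0)}\in\mathcal A_0$, then $\mathcal K_k$ is orthogonal to $L_j$ and $R_j$ whenever $k<j<m-k$.*

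*Proof.* The first identity follows from Lemma 1(ii). For the inclusion, consider the shifts that occur in $\Gamma_k$ at a given frequency.

- At frequency $0$, they form the whole group $G$.
- At a nonzero frequency other than $\omega_1,\dots,\omega_m$, they consist of $0$ and at most one other element. They therefore form a subgroup.
- At frequency $\omega_j$, they are $0$, $x_{j-1}+x_j$, and those of $x_{j-1},x_j$ whose indices are open.

In the last case, they form a subgroup if neither index is open. Otherwise both indices are open at stage $k+1$, and we enlarge the set to $\operatorname{span}(x_{j-1},x_j)$.

The result is a set $\Gamma$ satisfying Lemma 1(i), with $\Gamma_k\subset\Gamma\subset\Gamma_{k+1}$. Hence $\operatorname{Sp}(\mathcal A_k)\subset\mathcal A_{k+1}$. Since $I\in\mathcal A_0$, induction gives $\mathcal K_k\subset\mathcal A_k$. If $j$ is not open, $L_j$ and $R_j$ are not among the tiles spanning $\mathcal A_k$. ∎

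### 3.3 Proof of Theorem 1

We first prescribe $\widehat C$ and a subgradient of each nonlinear term. The interior chain tiles will cancel in the sum of these subgradients, which defines $T$.

*The spectral subgradient.* Define $\widehat C=\sum_\omega C_\omega$ and $D=\sum_\omega D_\omega$, where $C_\omega$ and $D_\omega$ act on the range of the projector $P=B(0,\omega)$. There are three cases.

(a) Suppose that $\omega=\omega_j$. Let $(\lambda^+,\xi^+)$ and $(\lambda^-,\xi^-)$ be midpoints of the two half-chords (3). With $K=R_{j-1}L_j=B(x_{j-1}+x_j,\omega_j)$, put

$$\begin{aligned}
C_\omega&=\lambda^+\frac{P+K}2+\lambda^-\frac{P-K}2+z_{j-1}R_{j-1}+z_jL_j,\\
D_\omega&=\xi^+\frac{P+K}2+\xi^-\frac{P-K}2+w_{j-1}R_{j-1}-w_jL_j.
\end{aligned}$$

On the range of $P$, the matrices $R_{j-1}$ and $L_j$ are commuting involutions. Where their eigenvalues are $s\in\{-1,1\}$ and $\pm s$, the eigenvalues of $(C_\omega,D_\omega)$ are

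$$(\lambda^\pm,\xi^\pm)+s\,(z_{j-1}\pm z_j,\;w_{j-1}\mp w_j)\in\Lambda.$$

(b) Suppose that $\omega\in\{\theta_j,\theta_j'\}$. The projection of $\Lambda$ is an interval of length greater than $2z_j$, by (3). Hence $\Lambda$ has a half-chord $(z_j,v)$, with some midpoint $(\lambda,\xi)$. Put

$$C_\omega=\lambda P+z_jB(x_j,\omega),\qquad D_\omega=\xi P+vB(x_j,\omega).$$

(c) For all other $\omega$, put $C_\omega=\lambda P$ and $D_\omega=\xi P$ with $(\lambda,\xi)\in\Lambda$.

All eigenvalue pairs lie in $\Lambda$, so $D\in\partial\Phi(\widehat C)$.

*The data.* Define

$$C^{(0)}=\widehat C-\sum_{j=1}^{m-1}z_j(L_j+R_j),\qquad \widehat V=V^{(0)}+\sum_{j=1}^{m-1}w_j(L_j-R_j),\qquad T=D+\widehat V,\tag{5}$$

where $V^{(0)}=\mu_1\operatorname{sign}(C^{(0)})$.

The only tiles in (a)–(c) that lie outside $\mathcal A_0$ are $L_j$ and $R_j$ with $0<j<m$. Both have coefficient $z_j$ in $\widehat C$, so $C^{(0)}\in\mathcal A_0$. Lemma 3 then gives $V^{(0)}\in\mathcal A_0$. Their coefficients in $D$ are $-w_j$ and $w_j$, which cancel those in $\widehat V$. Thus $T\in\mathcal A_0$.

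*The entrywise subgradient.* We check that $\widehat V\in\partial g_1(\widehat C)$. Consider an entry $((g,h),(g',h'))$. If $g+g'\notin\{x_1,\dots,x_{m-1}\}$, then $\widehat C$ agrees there with $C^{(0)}$, and $\widehat V$ agrees with $\mu_1\operatorname{sign}(\widehat C)$.

Suppose that $g+g'=x_j$ with $0<j<m$. Let $s,t,e$ be the values of $\chi_{\omega_j},\chi_{\omega_{j+1}},\chi_{\theta_j}$ at $h+h'$. The entry of $C^{(0)}$ is $z_je(1+st)/q$. The entries of $\widehat C$ and $\widehat V$ are therefore

$$\frac{z_j}q\big(e(1+st)+s+t\big)\qquad\text{and}\qquad\mu_1e\,\frac{1+st}2+\frac{w_j}q(s-t).$$

If $t=s$, the first is zero or has sign $e$, and the second equals $\mu_1e$. If $t=-s$, the first is zero, and the second has modulus $2|w_j|/q\le\mu_1$. Hence $(\widehat C,\widehat V)$ is a solution pair.

*The bounds.* The expansion of $\widehat V$ uses only tiles listed in (a)–(c). For the interior shifts $x_j$, this follows from the last display. For shift $0$, all tiles are listed. At every other shift, $C^{(0)}$ is zero or a multiple of a single listed tile, and so is its sign.

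There are thus at most four tiles per frequency. Each coefficient has modulus

$$|\langle\widehat V,B\rangle|/p\le\mu_1\|B\|_1/p=\mu_1q.$$

Different frequencies act on orthogonal subspaces, so $\|\widehat V\|_{\rm S}\le4\mu_1q$. This proves (i).

Property (ii) follows from (5), Lemma 3 and the orthogonality of the tiles. Finally, if $m\ge2k+2$ and $C\in\mathcal K_k$, duality between the spectral and nuclear norms gives

$$pz_{k+1}=\langle\widehat C-C,L_{k+1}\rangle\le p\,\|\widehat C-C\|_{\rm S}.$$

This proves (iii). ∎

## 4 Application to Smooth Spectral Functions

### 4.1 The Exact Rate

In this section, $\varphi$ is twice continuously differentiable near an interval $[a,b]$, and

$$0<\alpha=\min_{[a,b]}\varphi''<\beta=\max_{[a,b]}\varphi''.$$

An instance $(n,T,\mu_1)$ is *admissible* if (1) has a solution $\widehat C$ with spectrum in $[a,b]$. The function $\Phi$ is then differentiable and strictly convex near $\widehat C$. Hence the solution pair is unique, with $\widehat V=T-\varphi'(\widehat C)$. Put

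$$\gamma=\frac1{\sqrt{\alpha\beta}},\qquad\rho=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha},\qquad\Delta(C,V)=\Big(\|C-\widehat C\|_{\rm F}^2+\gamma^2\|V-\widehat V\|_{\rm F}^2\Big)^{1/2}.$$

Let $\widetilde\varphi$ be the $C^2$ function on $\mathbb R$ that equals $\varphi$ on $[a,b]$ and is quadratic on each side of this interval.

**Theorem 2.** *(i) For every admissible instance and every $C^{(0)}\in\mathcal S_n$, iteration (2) with step $\gamma$, relaxation $\eta=2$, and $\widetilde\varphi$ in place of $\varphi$ satisfies*

$$\Delta(C^{(k)},V^{(k)})\le\rho^k\Delta(C^{(0)},V^{(0)}).$$

*(ii) For every $r\in\,]0,\rho[$, there exist $c,\delta>0$ with the following property. For every $k\ge1$ and every power of two $n\ge ck^2$, there are an admissible instance and $C^{(0)}\ne\widehat C$ such that all $C,V\in\mathcal K_k$ satisfy*

$$\begin{gathered}
\|C-\widehat C\|_{\rm F}\ge r^k\|C^{(0)}-\widehat C\|_{\rm F},\qquad\|V-\widehat V\|_{\rm F}\ge r^k\|V^{(0)}-\widehat V\|_{\rm F},\\
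\|C-\widehat C\|_{\rm S}\ge\delta r^{k+1}.
\end{gathered}$$

*If $\varphi'(b)<0$, the matrix $T$ can be taken negative definite.*

*(iii) For every $k\ge1$,*

$$\sup\ \inf_{C,V\in\mathcal K_k}\frac{\Delta(C,V)}{\Delta(C^{(0)},V^{(0)})}=\rho^k,$$

*where the supremum runs over admissible instances of all dimensions and all starting matrices with nonzero initial error.*

*Proof.* (i) We adapt the contraction argument of [11]. The scalar function $f=2\operatorname{prox}_{\gamma\widetilde\varphi}-\mathrm{id}$ has derivative $(1-\gamma\widetilde\varphi'')/(1+\gamma\widetilde\varphi'')$, evaluated at the proximal point. It is therefore $\rho$-Lipschitz. If symmetric matrices $A,A'$ have orthonormal eigenpairs $(a_i,u_i)$ and $(a_j',u_j')$, then

$$\|f(A)-f(A')\|_{\rm F}^2=\sum_{i,j}\big(f(a_i)-f(a_j')\big)^2(u_i^\top u_j')^2\le\rho^2\|A-A'\|_{\rm F}^2.$$

Since $\eta=2$, we have $X^{(k)}=C^{(k)}-\gamma V^{(k)}$ for all $k$. Consequently

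$$C^{(k+1)}+\gamma V^{(k+1)}=f(C^{(k)}-\gamma V^{(k)}+\gamma T)+\gamma T.$$

The same identity holds with $(\widehat C,\widehat V)$ on both sides, because $T-\widehat V=\widetilde\varphi'(\widehat C)$. For $V\in\partial g_1(C)$, monotonicity of $\partial g_1$ gives

$$\|C-\widehat C-\gamma(V-\widehat V)\|_{\rm F}\le\Delta(C,V)\le\|C-\widehat C+\gamma(V-\widehat V)\|_{\rm F}.$$

Combining these three displays yields $\Delta(C^{(k+1)},V^{(k+1)})\le\rho\,\Delta(C^{(k)},V^{(k)})$.

(ii) Fix $s\in\,]r,\rho[$ and an integer $\ell\ge1$ with $s^2(1-s^{2\ell})\ge r^2$. Put $c=192(\ell+3)^2$. We apply Theorem 1 to the graph $\Lambda$ of $\varphi'$ over $[a,b]$, with

$$m=2k+1+\ell,\qquad z_j=\delta s^j,\qquad w_j=z_j/\gamma,\qquad\mu_1=2\delta/(\gamma q).$$

The pairs (3) have first coordinate in $]0,2\delta]$. Their slopes are

$$\sqrt{\alpha\beta}\,\frac{1-s}{1+s}\qquad\text{and}\qquad\sqrt{\alpha\beta}\,\frac{1+s}{1-s},$$

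and both lie in $]\alpha,\beta[$ because $s<\rho$.

Choose $\delta$ so small that $[a,b]$ contains an interval of length $4\delta$ on which $\varphi''$ is below both slopes, and another on which it is above both. This choice does not depend on $k$ or $n$. For each $u\in\,]0,2\delta]$, the continuous function

$$\lambda\mapsto\frac{\varphi'(\lambda+u)-\varphi'(\lambda-u)}{2u}$$

then attains both slopes on $[a+u,b-u]$. Hence the pairs (3) are half-chords of $\Lambda$.

The resulting instance is admissible by Theorem 1(i). The Frobenius bounds follow from Theorem 1(ii), since

$$\frac{\sum_{j=k+1}^{k+\ell}s^{2j}}{\sum_{j=1}^{m-1}s^{2j}}\ge s^{2k}(1-s^{2\ell})\ge r^{2k}.$$

The spectral bound follows from Theorem 1(iii). Finally, $T\preceq(\varphi'(b)+8\delta/\gamma)I$, which is negative definite if $\varphi'(b)<0$ and $\delta$ is small enough.

(iii) Combine (i) and (ii), and let $r$ increase to $\rho$. ∎

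Table 2 gives the curvature ratio, and hence the optimal rate, for three functions used in [4].

**Table 2.** Curvature ratios for $0<a<b=\kappa a$ and $\sigma,\mu_0\ge0$.

| Problem | $\varphi(\lambda)$ for $\lambda>0$ | $\beta/\alpha$ |
|---|---|---|
| Graphical lasso | $-\log\lambda$ | $\kappa^2$ |
| Von Neumann entropy | $\lambda\log\lambda$ | $\kappa$ |
| Inner MM problem | $\log(\lambda^{-1}+\sigma^2)+\mu_0/\lambda$ | $\varphi''(a)/\varphi''(b)$ |

*Remark 2.* In the first and third rows, $\varphi'<0$, so the hard matrix $T$ can be taken negative definite. In the first row, it corresponds to the covariance matrix $S=-T$. In the third, it gives the first inner problem of the MM scheme of [4], started at $I$ with data $S=-(1+\sigma^2)^2T$. This is a statement about the inner problems of that scheme, not about its outer iteration.

### 4.2 Logdet Function

For the graphical lasso, we can reach the rate $\rho$ itself, with absolute constants and a cold start.

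**Theorem 3.** *Let $\kappa>1$ and $k\ge0$, and let $n\ge768(k+1)^2$ be a power of two. There exist $S\succ0$ and $\mu_1>0$ such that the minimizer $\widehat C$ of*

$$C\mapsto-\log\det C+\operatorname{trace}(SC)+\mu_1\|C\|_1$$

*satisfies $I\preceq\widehat C\preceq\kappa I$ and, from the cold start,*

$$\|C-\widehat C\|_{\rm S}\ge\frac1{13}\Big(\frac{\kappa-1}{\kappa+1}\Big)^{k+2}\qquad\text{for every }C\in\mathcal K_k.$$

*Proof.* Here $\rho=(\kappa-1)/(\kappa+1)$. Let $\Lambda=\{(\lambda,-1/\lambda):1\le\lambda\le\kappa\}$. A half-chord $(u,v)$ with $u>0$ and endpoints at abscissas $\lambda\pm u$ satisfies $u/v=\lambda^2-u^2$. Thus, for $0<u\le(\kappa-1)/2$ and $v>0$, the pair $(u,v)$ is a half-chord exactly when

$$1+2u\le u/v\le\kappa(\kappa-2u).\tag{6}$$

Take $m=2k+2$, and define

$$z_0=\frac\rho{10},\qquad\kappa_j=\kappa-4z_{j-1},\qquad z_j=\frac{\kappa_j-1}{\kappa_j+1}z_{j-1},\qquad w_j=\frac{z_j}\kappa,\qquad\mu_1=\frac{2z_0}{\kappa q}.$$

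Since $4z_0<\kappa-1$, induction gives $1<\kappa_j<\kappa$ and $0<z_j\le\rho z_{j-1}$.

Put $u=z_{j-1}+z_j$ and $u'=z_{j-1}-z_j$. Then $u/u'=\kappa_j$ and $1<\kappa_j\le\kappa-2u$. The pairs (3) are $(u,u'/\kappa)$ and $(u',u/\kappa)$. They satisfy (6), because

$$1+2u\le\kappa\le\kappa\kappa_j\le\kappa(\kappa-2u),\qquad1+2u'=\frac{\kappa_j+2u}{\kappa_j}\le\frac\kappa{\kappa_j}\le\kappa(\kappa-2u').$$

Theorem 1 therefore applies. It gives $I\preceq\widehat C\preceq\kappa I$ and

$$S=-T=\widehat C^{-1}-\widehat V\succeq\frac{1-8z_0}{\kappa}\,I\succ0.$$

It remains to bound $z_{k+1}$ from below. We have

$$\frac{z_j}{\rho z_{j-1}}=1-\frac{8z_{j-1}}{(\kappa-1)(\kappa_j+1)}\ge1-\frac{4z_{j-1}}{\kappa-1},\qquad\sum_{j=0}^mz_j\le\frac{z_0}{1-\rho}=\frac{\kappa-1}{20}.$$

Using $\prod(1-t_j)\ge1-\sum t_j$ for $t_j\in[0,1]$, we obtain

$$z_{k+1}\ge\tfrac45\,z_0\,\rho^{k+1}\ge\rho^{k+2}/13.$$

Theorem 1(iii) concludes the proof, since passing to the cold start can only shrink $\mathcal K_k$. ∎

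**Corollary 1.** *Let $\kappa>1$ and $0<\varepsilon<1/13$, and let $n$ be a power of two. Consider the graphical lasso instances of dimension $n$ with $S\succeq0$ and $I\preceq\widehat C\preceq\kappa I$. Let $k^*$ be the least number of rounds in which a spectral–entrywise method guarantees spectral-norm error at most $\varepsilon$ from the cold start. Then*

$$\min\Big\{\frac{\kappa-1}2\log\frac1{13\varepsilon}-2,\ \sqrt{\frac n{768}}-1\Big\}\le k^*\le\Big\lceil\frac\kappa2\log\frac{2\kappa n}\varepsilon\Big\rceil.$$

*Proof.* We have $2/\kappa\le\log(1/\rho)\le2/(\kappa-1)$, so the lower bound follows from Theorem 3.

For the upper bound, optimality gives $S_{ii}+\mu_1=(\widehat C^{-1})_{ii}\le1$. Hence $\mu_1\le1$ and $\|\widehat V\|_{\rm F}\le n$. Since $\gamma=\kappa$, it follows that $\Delta(0,0)\le2\kappa n$. Now apply Theorem 2(i). ∎

## 5 Application to Sparse Low-Rank Covariance Estimation

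The covariance model tested in [4] minimizes

$$\tfrac12\|C-S+\sigma^2I\|_{\rm F}^2+\mu_0\|C\|_*+\mu_1\|C\|_1$$

over $C\succeq0$, where $\|\cdot\|_*$ is the nuclear norm and $\mu_0\ge0$. This is Problem (1) with

$$T=S-\sigma^2I,\qquad\varphi(\lambda)=\begin{cases}\lambda^2/2+\mu_0\lambda&\text{if }\lambda\ge0,\\+\infty&\text{otherwise.}\end{cases}\tag{7}$$

The objective is strongly convex, so its minimizer $\widehat C$ is unique. All statements in this section use the cold start.

### 5.1 The Optimal Order

**Theorem 4.** *Let $\varphi$ be given by (7), with $\mu_0\ge0$ and $\mu_1>0$.*

*(i) For every $k\ge0$ and every power of two $n\ge1728(k+1)^2$, there exists $T\in\mathcal S_n$ such that*

$$\|C-\widehat C\|_{\rm F}\ge\frac{\mu_1n}{21(k+1)}\qquad\text{for every }C\in\mathcal K_k.$$

*The matrix $S=T+\sigma^2I$ is positive semidefinite whenever $\sigma^2+\mu_0\ge\mu_1n/(2(k+1))$.*

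*(ii) There is a spectral–entrywise method whose output $C$ after $k\ge1$ rounds satisfies $\|C-\widehat C\|_{\rm F}\le2\mu_1n/k$, for every $n$ and every $T\in\mathcal S_n$.*

*Proof.* (i) We apply Theorem 1 with

$$m=3(k+1),\qquad z_j=z=\frac{\mu_1q}{2m},\qquad w_j=(m-2j)z,$$

and with the union of a ray and a segment,

$$\Lambda=\{(\lambda,\lambda+\mu_0):\lambda\ge0\}\ \cup\ \big(\{0\}\times[\mu_0-2\mu_1q,\mu_0]\big).$$

The first pair in (3) is $(2z,2z)$, which is a half-chord of the ray. The second is $(0,v)$ with $|v|\le\mu_1q$, which is a half-chord of the segment.

There are $k+2>m/3$ indices with $k<j<m-k$. Since $p<8m$, Theorem 1(ii) gives

$$\|C-\widehat C\|_{\rm F}^2\ge\frac{2pm}3z^2=\frac{\mu_1^2n^2}{6pm}\ge\frac{\mu_1^2n^2}{432(k+1)^2}.$$

By Theorem 1(i), we also have $T\succeq(\mu_0-6\mu_1q)I$. As $p\ge4m$, we have $6q\le n/(2(k+1))$, which proves the claim about $S$.

(ii) We use the dual acceleration of Beck and Teboulle [3]. Put

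$$Y(V)=(T-\mu_0I-V)_+,\qquad\Psi(V)=\tfrac12\|Y(V)\|_{\rm F}^2.$$

The function $\Psi$ is convex, and its gradient $-Y$ is $1$-Lipschitz. Let $\widehat V$ minimize it over the box $\{V\in\mathcal S_n:|V_{ij}|\le\mu_1\}$. The optimality condition says that $(Y(\widehat V),\widehat V)$ is a solution pair. Thus $\widehat C=Y(\widehat V)$, and $\|\widehat V\|_{\rm F}\le\mu_1n$.

For $V$ in the box, smoothness and optimality give

$$\tfrac12\|Y(V)-\widehat C\|_{\rm F}^2\le\Psi(V)-\Psi(\widehat V)-\langle\nabla\Psi(\widehat V),V-\widehat V\rangle\le\Psi(V)-\Psi(\widehat V).$$

Projection onto the box is entrywise. The accelerated projected gradient method with unit step and $V_0=0$ therefore produces feasible iterates $V_i\in\mathcal K_i$. By [2, Theorem 4.4],

$$\Psi(V_i)-\Psi(\widehat V)\le\frac{2\|\widehat V\|_{\rm F}^2}{(i+1)^2}\qquad(i\ge1).$$

For $k\ge2$, the output $Y(V_{k-1})\in\mathcal K_k$ has the required accuracy. For $k=1$, use $\|Y(0)-\widehat C\|_{\rm F}\le\|\widehat V\|_{\rm F}$. ∎

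*Remark 3.* If $\mu_0\ge\mu_1n/(12(k+1))$, then $\mu_0\ge\mu_1q$. The set $\Lambda$ above then also lies in the graph of the subdifferential of $\lambda^2/2+\mu_0|\lambda|$. In this case the lower bound holds without the semidefinite constraint, that is, for the proximity operator of $\mu_0\|\cdot\|_*+\mu_1\|\cdot\|_1$. No fixed number of spectral and entrywise layers computes this operator for all dimensions and weights.

### 5.2 Douglas–Rachford with Fixed Parameters

For this model, the algorithm of [4] with fixed parameters can be improved. The next example places two nearly parallel subspaces inside the problem. This mechanism for slowing DR is familiar from [9].

**Proposition 1.** *Fix $\gamma>0$ and $\eta\in\,]0,2]$. Let $\varphi$ be given by (7), and let $T=\mu_0I+\mu_1(2I-J)$. For all sufficiently large $n$, iteration (2) from $X^{(0)}=0$ satisfies, for some $k\in[n/2,n]$,*

$$\|Y^{(k)}-\widehat C\|_{\rm F}\ge\frac{e^{-\eta/\gamma}}3\,\frac{\mu_1n}{\sqrt k}.$$

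*Proof.* The matrices $\widehat C=0$ and $\widehat V=\mu_1(2I-J)$ form a solution pair. With $\tau=1/(1+\gamma)$, the spectral step is $Y=\tau(X+\gamma\widehat V)_+$. By homogeneity, we may assume that $\mu_1=1$.

We first construct an auxiliary trajectory. Consider the equation

$$\frac1\zeta+\Big(1-\frac1n\Big)\frac{2\tau-1}{\tau-\zeta/n}=1.\tag{8}$$

Its left side tends to $1/\zeta+1-\gamma$, locally uniformly in $\zeta>0$. For large $n$, it therefore has a root $\zeta$ tending to $1/\gamma$. Put

$$s=1/\zeta,\qquad t=1/(\tau-\zeta/n),\qquad N=t(I-J/n)-sJ.$$

Then $s\to\gamma$ and $\tau t\to1$.

If $X=\vartheta N-\gamma\widehat V$ with $0\le\vartheta\le1$, then $Y=\vartheta\tau t(I-J/n)$. By (8), the diagonal entries of $2Y-X$ equal $\gamma+\vartheta$. Its off-diagonal entries equal

$$-\gamma+\vartheta\big(s-(2\tau-1)t/n\big),$$

and lie in $[-\gamma,\gamma]$ for large $n$. Thresholding gives $C=\vartheta I$, whence $C-Y=-\vartheta\zeta N/n$.

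One iteration thus multiplies $\vartheta$ by $1-\eta\zeta/n$. The trajectory started at $\overline X^{(0)}=N-\gamma\widehat V$ consequently satisfies

$$\min_{1\le k\le n}\|\overline Y^{(k)}\|_{\rm F}\ge\big(e^{-\eta/\gamma}-o(1)\big)\sqrt n.\tag{9}$$

The diagonal entries of $\overline X^{(0)}$ are bounded, and its off-diagonal entries tend to zero. Hence $\|\overline X^{(0)}\|_{\rm F}=o(n)$.

We now compare this trajectory with the one started at zero. Put $A_k=X^{(k)}-\overline X^{(k)}$ and $E_k=Y^{(k)}-\overline Y^{(k)}$. Since $\Phi$ is $1$-strongly convex,

$$\|2E_{k+1}-A_k\|_{\rm F}^2\le\|A_k\|_{\rm F}^2-4\gamma\|E_{k+1}\|_{\rm F}^2.$$

The update in (2) can be written as

$$X^{(k+1)}=(1-\tfrac\eta2)X^{(k)}+\tfrac\eta2\,(2\operatorname{soft}_\gamma-\mathrm{id})(2Y^{(k+1)}-X^{(k)}),$$

and $2\operatorname{soft}_\gamma-\mathrm{id}$ is nonexpansive. Convexity of the squared norm yields

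$$\|A_{k+1}\|_{\rm F}^2\le\|A_k\|_{\rm F}^2-2\eta\gamma\|E_{k+1}\|_{\rm F}^2.$$

Thus $\sum_k\|E_k\|_{\rm F}^2=o(n^2)$, and some $k\in[n/2,n]$ has $\|E_k\|_{\rm F}=o(\sqrt n)$. The result follows from (9) and $\sqrt n\ge n/\sqrt{2k}$. ∎

In this example, $S=T+\sigma^2I$ is positive semidefinite whenever $\sigma^2+\mu_0\ge\mu_1n$.

## 6 Conclusions

We have determined how far the splitting approach of [4] can be improved within the class of spectral–entrywise methods, in the worst case over all dimensions. For the smooth functions of Section 4, with a known spectral interval, DR with the optimal step, maximal relaxation and a quadratic extension is exactly optimal. For the covariance model, DR with fixed parameters can have error of order $\mu_1n/\sqrt k$. Acceleration improves this to $\mu_1n/k$, and no method in the class achieves a better order.

The hard instances have many repeated entries and eigenvalues. However, if a given method has an output that depends continuously on $T$, nearly the same error persists on a neighborhood of each instance.

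Some growth of $n$ with $k$ is unavoidable. Walk refinement stabilizes within $2n$ steps [14, Theorem 11], so $\mathcal K_{2n}$ already contains every iterate of (2) and any limit of these iterates. Our lower bounds for the whole class cover $k$ up to order $\sqrt n$. The range between $\sqrt n$ and $2n$ remains open, as does the complexity of methods that break the symmetry between coordinates.
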